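\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Xh}{\hat{\mathbf{X}}}
\newcommand{\Xt}{\tilde{\mathbf{X}}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Ph}{\hat{\mathbf{P}}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\nuv}{\boldsymbol{\nu}}
\newcommand{\kld}[2]{D(#1\,\|\,#2)}
\newcommand{\kldr}[2]{\bar{D}(#1\,\|\,#2)}
\newcommand{\E}{\mathrm{E}}

\title{A Short Proof of the $\mathbf{P}$-Lifting Theorem for Kullback-Leibler Aggregation of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
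Consider a stationary, regular Markov chain on a finite alphabet and a partition of this alphabet. Geiger, Petrov, Kubin, and Koeppl showed that the best Markov model of the partitioned process can be lifted to a chain on the original alphabet which, among all (strongly) lumpable liftings, is closest to the original chain in Kullback-Leibler divergence rate. This rate bounds the aggregation error, does not exceed the earlier bound based on the invariant distribution, and vanishes if the original chain is lumpable. We give a short, self-contained proof of their theorem. We let a lifting generate only the last step of a trajectory and then discard information in three stages. The first stage identifies all optimal liftings, the second bounds the aggregation error, and the third shows that the limit defining this error exists. No entropy formula is needed.
\end{abstract}

\section{Introduction}

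When a Markov model has too many states to be simulated or analyzed, one may group the states into blocks and keep track of the current block only. The resulting process, the \emph{projection}, usually lacks the Markov property, and is therefore replaced by a Markov chain on the blocks, the \emph{aggregation}. The Kullback-Leibler divergence rate (KLDR) between the two measures the error of this replacement, but in general no closed form is available for it.

A way around this obstacle is to \emph{lift} the aggregation back to the original alphabet, where it can be compared with the original chain by an explicit formula. Deng et al.~\cite{Deng} lifted with the invariant distribution $\muv$. Geiger et al.~\cite{GPKK} lifted with the transition matrix $\Pm$ instead. Their main result~\cite[Thm.~1]{GPKK} states that, for stationary, regular chains on a finite alphabet, this choice is optimal among lumpable liftings and bounds the aggregation error, tightly so if the original chain is lumpable. In this paper, we derive that theorem from a single chain of three inequalities.

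\subsection{Contributions and Related Work}

The proof in~\cite{GPKK} treats the main assertions one at a time. Optimality is obtained by parameterizing the liftings and minimizing a cross-entropy. The comparison with $\muv$-lifting uses entropy formulas for both rates, one of them from~\cite{Deng}, and the data processing inequality for mutual information. The bound on the aggregation error uses data processing for trajectories of the lifted chain, with the existence of the limits taken from~\cite{Rached,Gray}. Tightness is a further computation.

The shortest other route that we know to the two bounds is contained in the work of Geiger and Wu~\cite[Sec.~IV]{GeigerWu}; see also Amjad et al.~\cite[Sec.~III]{Amjad}. There, the three rates involved are expressed through entropies, and the expressions are compared. The comparison is brief, but it presupposes three evaluations and the existence of the entropy rate, and it does not give optimality.

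We instead compare a trajectory of the original chain with the same trajectory whose \emph{last step} is redrawn from a lifting. This has the following advantages:
\begin{enumerate}
\item Optimality, the error bound, and the existence of the limit are three consecutive lines of one display,~\eqref{eq:chain}. Each line applies the same elementary lemma.
\item The formula for $\Pm$-lifting is the equality condition of that lemma, so nothing has to be parameterized or minimized.
\item The comparison with $\muv$-lifting and tightness need no arguments of their own. They follow by inserting the $\muv$-lifting and the original chain as competitors.
\end{enumerate}
We take for granted only Gibbs' inequality and the fact that a regular chain has a unique invariant distribution, which is positive.

The theorem is due to~\cite{GPKK}, and the three inequalities have known counterparts. The first corresponds to the cross-entropy step in~\cite{GPKK}; rescaling within blocks is also the classical way of fitting a prescribed marginal, cf.~\cite{Csiszar}. In terms of entropies, the second underlies the first-order lower bound on the entropy rate of a function of a Markov chain~\cite{Birch},~\cite[Sec.~4.5]{Cover}, and the third is the usual monotonicity argument for entropy rates~\cite[Sec.~4.2]{Cover}. Our contribution is to obtain all three from one pair of distributions, and the rest of the theorem from them. We have not found this argument in the literature.

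Liftings have also been studied geometrically. Wolfer and Watanabe~\cite{Wolfer} showed that the liftings of a given chain with a given support form a mixture family, and proved a Pythagorean identity among lumpable chains. Choi and Wang~\cite{Choi} characterized the $\muv$-lifting as a Bregman projection onto a different class of chains. These results are not needed here.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} collects the notation and two textbook lemmas, with proofs. Section~\ref{sec:problem} defines aggregations and liftings, and Section~\ref{sec:main} states the theorem. The example in Section~\ref{sec:example} explains why optimality has to refer to lumpable chains. The proof of the theorem is in the Appendix.

\section{Notation, Preliminaries, and Setup}\label{sec:prelim}

\subsection{Information-Theoretic Quantities}

All random variables (RVs) have finite alphabets, and $p_A$ is the probability mass function (PMF) of $A$. Processes are written in bold face, and $X_m^n:=(X_m,\dots,X_n)$. For PMFs or matrices, $p\ll q$ means that $p$ vanishes wherever $q$ does.

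For RVs $A$ and $B$ on the same alphabet, let
\begin{equation}
\kld{A}{B}:=\kld{p_A}{p_B}:=\E\log\frac{p_A(A)}{p_B(A)},
\end{equation}
which is $+\infty$ unless $p_A\ll p_B$. \emph{Gibbs' inequality} states that $\kld{p}{q}\ge0$, with equality iff $p=q$~\cite[Thm.~2.6.3]{Cover}. The KLDR between two processes is
\begin{equation}
\kldr{\mathbf{A}}{\mathbf{B}}:=\lim_{n\to\infty}\frac1n\kld{A_1^n}{B_1^n},
\end{equation}
provided that the limit exists in $[0,\infty]$.

\begin{lem}[Data Processing]\label{lem:dpi}
Let $p_A\ll p_B$ and let $f$ be a function. Then,
\begin{equation}
\kld{A}{B}\ge\kld{f(A)}{f(B)}.
\end{equation}
Equality holds iff $p_{A|f(A)=u}=p_{B|f(B)=u}$ for every $u$ with $p_{f(A)}(u)>0$.
\end{lem}

\begin{proof}
With $u=f(a)$, write $p_A(a)=p_{f(A)}(u)\,p_{A|f(A)=u}(a)$, and likewise for $B$. The difference of the two sides becomes
\[
\sum_{u:\,p_{f(A)}(u)>0} p_{f(A)}(u)\,\kld{p_{A|f(A)=u}}{p_{B|f(B)=u}}.
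\]
Now apply Gibbs' inequality to each term.
\end{proof}

\subsection{Markov Chains}

Markov chains are time-homogeneous. A transition matrix is \emph{regular} if one of its powers has only positive entries. It then has a unique invariant distribution, and this distribution is positive~\cite[Ch.~4]{Kemeny}.

Let $\X$ and $\Xt$ be stationary chains on the same alphabet with transition matrices $\Pm$ and $\Tm$, where $\Pm$ is regular. If $\Pm\ll\Tm$, then $\Tm$ is regular, too, and $\kld{X_1}{\tilde X_1}$ is finite. Factoring the probabilities of trajectories shows that $\kld{X_1^n}{\tilde X_1^n}$ is this constant plus $n-1$ equal terms, which gives the familiar formula (cf.~\cite{Rached})
\begin{equation}\label{eq:markovrate}
\kldr{\X}{\Xt}=\E\log\frac{P_{X_1X_2}}{T_{X_1X_2}}.
\end{equation}
If $\Pm\ll\Tm$ fails, then $\kldr{\X}{\Xt}=+\infty$.

\subsection{Functions of Markov Chains}

A surjection $g\colon\mathcal X\to\mathcal Y$ partitions $\mathcal X$ into the \emph{blocks} $g^{-1}(l)$, $l\in\mathcal Y$. The \emph{$g$-projection} of a process is obtained by applying $g$ to each sample.

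\begin{definition}[Lumpability]
A Markov chain on $\mathcal X$ is \emph{lumpable} w.r.t.\ $g$, with \emph{lumped matrix} $\mathbf S$, if for every initial distribution its $g$-projection is a Markov chain with transition matrix $\mathbf S$.
\end{definition}

\begin{lem}[{Kemeny and Snell~\cite[Thm.~6.3.2]{Kemeny}}]\label{lem:lump}
A chain with transition matrix $\Tm$ is lumpable w.r.t.\ $g$ with lumped matrix $\mathbf S$ iff $\sum_{j\in g^{-1}(l)}T_{ij}=S_{g(i)l}$ for all $i\in\mathcal X$ and $l\in\mathcal Y$.
\end{lem}

\begin{proof}
For necessity, start the chain in $i$. Conversely, suppose that the condition holds. Given any past that ends in block $k$, the next block is $l$ with probability $S_{kl}$. Averaging over all pasts with the same projection proves sufficiency.
\end{proof}

\section{Problem Statement}\label{sec:problem}

\begin{assumption}\label{ass}
$\X$ is a stationary Markov chain on a finite alphabet $\mathcal X$, with regular transition matrix $\Pm$ and invariant distribution $\muv$. The function $g\colon\mathcal X\to\mathcal Y$ is surjective, and $\Y$ is the $g$-projection of $\X$.
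\end{assumption}

We abbreviate
\begin{align}
\nu_k&:=\Pr(Y_1=k)>0,\\
R_{il}&:=\Pr(Y_2=l\mid X_1=i)=\textstyle\sum_{j\in g^{-1}(l)}P_{ij},\\
Q_{kl}&:=\Pr(Y_2=l\mid Y_1=k).
\end{align}
Since $\muv$ is positive,
\begin{equation}\label{eq:support}
P_{ij}>0\quad\Rightarrow\quad R_{ig(j)}>0\ \text{ and }\ Q_{g(i)g(j)}>0.
\end{equation}
Thus, $g$ maps possible paths of $\Pm$ to possible paths of $\Qm$, and $\Qm$ is regular. Its invariant distribution is $\nuv$, because $\Y$ is stationary.

\begin{definition}[Aggregation]
The \emph{aggregation} $\Y'$ is the stationary Markov chain with transition matrix $\Qm$. The \emph{aggregation error} is $\kldr{\Y}{\Y'}$.
\end{definition}

\begin{remark}
In~\cite{GPKK}, $\Y'$ is introduced as the best Markov approximation of $\Y$. This is the same chain: replacing $\Y'$ by a stationary chain with transition matrix $\mathbf S\neq\Qm$ increases $\kld{Y_1^{n+1}}{{Y'}_1^{n+1}}$ by at least $n\sum_k\nu_k\kld{Q_{k\cdot}}{S_{k\cdot}}$, and the sum is positive.
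\end{remark}

\begin{definition}[Liftings]\label{def:lift}
A \emph{lifting} is a transition matrix $\Tm$ on $\mathcal X$ that satisfies
\begin{equation}\label{eq:lifting}
\sum_{j\in g^{-1}(l)}T_{ij}=Q_{g(i)l},\qquad i\in\mathcal X,\ l\in\mathcal Y.
\end{equation}
The \emph{$\muv$-lifting}~\cite{Deng} and the \emph{$\Pm$-lifting}~\cite{GPKK} are given, for $j\in g^{-1}(l)$, by
\begin{align}
P^{\muv}_{ij}&:=Q_{g(i)l}\,\mu_j/\nu_l,\label{eq:mulift}\\
\hat P_{ij}&:=\begin{cases}
Q_{g(i)l}\,P_{ij}/R_{il},&\text{if }R_{il}>0,\\
Q_{g(i)l}/|g^{-1}(l)|,&\text{if }R_{il}=0.
\end{cases}\label{eq:Plift}
\end{align}
The corresponding stationary chains are $\X^{\muv}$ and $\Xh$.
\end{definition}

By Lemma~\ref{lem:lump} and the uniqueness and positivity of $\nuv$, a stationary chain is lumpable with $g$-projection $\Y'$ (in distribution) iff its transition matrix is a lifting.

\section{Properties of $\Pm$-Lifting}\label{sec:main}

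In the Appendix we prove

\begin{thm}[{Geiger et al.~\cite[Thm.~1]{GPKK}}]\label{thm}
Under Assumption~\ref{ass}, the rates below exist and the following hold.
\begin{enumerate}
\item $\Xh$ is lumpable w.r.t.\ $g$, and its $g$-projection is $\Y'$.
\item $\Pm\ll\Ph$.
\item Let $\Xt$ be a stationary chain on $\mathcal X$, with transition matrix $\Tm$, that is lumpable w.r.t.\ $g$ and has $g$-projection $\Y'$. Then,
\begin{equation}
\kldr{\X}{\Xh}\le\kldr{\X}{\Xt},
\end{equation}
with equality iff $T_{ij}=\hat P_{ij}$ whenever $R_{ig(j)}>0$.
\item The aggregation error satisfies
\begin{equation}
\kldr{\Y}{\Y'}\le\kldr{\X}{\Xh}\le\kldr{\X}{\X^{\muv}}.
\end{equation}
\item If $\X$ is lumpable w.r.t.\ $g$, then
\begin{equation}
\kldr{\Y}{\Y'}=\kldr{\X}{\Xh}=0.
\end{equation}
In particular, one rate vanishes iff the other does.
\end{enumerate}
\end{thm}

The lumpability of $\Xt$ in property 3) is not written in the displayed minimization of~\cite[Thm.~1]{GPKK}. It is, however, imposed both in the introduction of that paper and in its proof, and Section~\ref{sec:example} shows that the statement is false without it.

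The idea of our proof is that all liftings agree on the distribution of the next \emph{block}. An observer who sees the past states and the next block therefore cannot tell them apart, and the divergence that this observer measures is a lower bound for all of them. The $\Pm$-lifting attains the bound, since inside the next block it behaves like the original chain. If the observer sees only the blocks of the past states, the divergence drops further, to a quantity that converges to the aggregation error.

\section{Example}\label{sec:example}

The following chain is due to Kemeny and Snell~\cite[p.~139]{Kemeny}, and was used in~\cite{GPKK} to show that the error bound is not always tight. Take the blocks $\{1\}$ and $\{2,3\}$ and
\begin{equation}
\Pm=\begin{bmatrix}1/4&1/4&1/2\\0&1/6&5/6\\7/8&1/8&0\end{bmatrix}.
\end{equation}
The row vectors $u=(1,0,0)$ and $v=(0,\frac13,\frac23)$ satisfy
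\[
u\Pm=\tfrac14u+\tfrac34v,\qquad v\Pm=\tfrac7{12}u+\tfrac5{12}v,
\]
so the invariant distribution is $\frac7{16}u+\frac9{16}v$. By induction, the distribution of $X_n$ given $Y_1^n$ is $u$ or $v$, according to the value of $Y_n$. Hence, $\Y$ is Markov and has the distribution of $\Y'$.

If property 3) admitted all chains with $g$-projection $\Y'$, then $\X$ itself would be a competitor, with rate zero. But $\hat P_{21}=\frac7{12}\neq P_{21}$, so $\kldr{\X}{\Xh}>0$ by~\eqref{eq:markovrate} and Gibbs' inequality.

\section{Conclusion}

For stationary, regular chains on a finite alphabet, the optimality of $\Pm$-lifting among lumpable liftings and its bound on the aggregation error are two stages of one data processing argument. A third stage provides the existence of the aggregation error. The comparison with $\muv$-lifting and the tightness for lumpable chains are special cases of optimality.

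\appendices
\section{Proof of Theorem~\ref{thm}}

Summing~\eqref{eq:mulift} and~\eqref{eq:Plift} over a block shows that $\Pm^{\muv}$ and $\Ph$ are liftings, and~\eqref{eq:support} gives $\Pm\ll\Pm^{\muv}$ and $\Pm\ll\Ph$. Both matrices are therefore regular, and properties 1) and 2) hold.

Now let $\Xt$ be a stationary chain whose transition matrix $\Tm$ is a lifting. We may assume $\Pm\ll\Tm$, since otherwise the rate is infinite and $\Tm$ violates the equality condition in 3). For $m\ge1$ put
\begin{equation}
\delta_m:=\E\log\frac{p_{Y_{m+1}|Y_1^m}(Y_{m+1}|Y_1^m)}{Q_{Y_mY_{m+1}}}.
\end{equation}
Fix $n\ge2$. Given $X_1^n$, draw $Z$ from row $X_n$ of $\Tm$, and let $W:=g(Z)$. By~\eqref{eq:lifting},
\begin{equation}\label{eq:W}
\Pr(W=l\mid X_1^n)=Q_{Y_nl}.
\end{equation}
Three applications of Lemma~\ref{lem:dpi} yield
\begin{equation}\label{eq:chain}
\begin{aligned}
\kldr{\X}{\Xt}&=\kld{X_1^n,X_{n+1}}{X_1^n,Z}\\
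&\stackrel{(a)}{\ge}\kld{X_1^n,Y_{n+1}}{X_1^n,W}\\
&\stackrel{(b)}{\ge}\kld{Y_1^n,Y_{n+1}}{Y_1^n,W}=\delta_n\\
&\stackrel{(c)}{\ge}\kld{Y_2^n,Y_{n+1}}{Y_2^n,W}=\delta_{n-1}.
\end{aligned}
\end{equation}
Here, $(a)$ applies $g$ to the last coordinate, $(b)$ applies $g$ to the others, and $(c)$ deletes the first. The first equality is~\eqref{eq:markovrate}, and the other two follow from~\eqref{eq:W} and stationarity.

\emph{Property 3).} By~\eqref{eq:W}, the right-hand side of $(a)$ does not depend on $\Tm$. By Lemma~\ref{lem:dpi}, and because $X_n$ takes every value with positive probability, $(a)$ is an equality iff
\begin{equation}
\frac{P_{ij}}{R_{il}}=\frac{T_{ij}}{Q_{g(i)l}}\qquad\text{whenever } R_{il}>0,\ j\in g^{-1}(l).
\end{equation}
This says that $T_{ij}=\hat P_{ij}$ whenever $R_{ig(j)}>0$. Taking $\Tm=\Ph$ shows that the right-hand side of $(a)$ is $\kldr{\X}{\Xh}$, and 3) follows.

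\emph{Property 4).} By $(b)$ and $(c)$, the sequence $\delta_n$ is nondecreasing and bounded by $\kldr{\X}{\Xh}$. Since $Y_1$ and $Y'_1$ have the same distribution, factoring the probabilities of trajectories gives
\begin{equation}
\kld{Y_1^{n+1}}{{Y'}_1^{n+1}}=\delta_1+\dots+\delta_n.
\end{equation}
Hence, $\kldr{\Y}{\Y'}$ exists and equals $\lim_n\delta_n\le\kldr{\X}{\Xh}$. The second inequality in 4) is 3) with $\Xt=\X^{\muv}$.

\emph{Property 5).} If $\X$ is lumpable, then $\Y$ is a stationary Markov chain, whose transition matrix is $\Qm$ by the definition of $\Qm$. We may thus take $\Xt=\X$ in 3). Together with 4),
\[
0\le\kldr{\Y}{\Y'}\le\kldr{\X}{\Xh}\le\kldr{\X}{\X}=0.
\]
This proves the theorem.\hfill$\square$

\end{document}
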